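# Efficient GEE estimation and variable selection for single-index models with growing clusters: a sharp threshold for the cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-index models for $n$ clusters of up to $m$ visits, where $m$ may grow and the errors at neighbouring visits become almost perfectly correlated. For a link with $s\ge2$ square-integrable derivatives, we determine the exact order by which the minimax risk for the index exceeds the semiparametric information bound. For $s=2$, the bound is attainable uniformly if and only if $m=o(n^{1/3})$. For $s\ge3$ it is attainable for every polynomial $m$, and the excess risk has a phase transition at $m\asymp n^{1/(2s-1)}$. The optimal order is attained by a bias-corrected GEE estimator, which remains asymptotically normal under a misspecified working covariance. A thresholded version has the oracle property to the same order.

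**Keywords and phrases:** Generalized estimating equation; Longitudinal data; Minimax risk; Oracle property; Single-index model.

## 1 Introduction

Many longitudinal studies record each subject often during a fixed period. The covariates then move little between visits, and successive errors are nearly equal. We consider the single-index model
$$Y_{ij}=g(X_{ij}^T\beta)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,\tag{1.1}$$
where the link $g$ and the unit vector $\beta\in\mathbb R^p$ are unknown and $p\ge2$ is fixed. The error vector $\varepsilon_i$ has conditional mean zero and conditional covariance $\Sigma_i$. We assume $m_i\le m$, and $m$ may grow with $n$. The leading example is $\Sigma_i=(\sigma^2\alpha^{|j-l|/m})_{j,l}$, a stationary autoregression sampled at the times $j/m$.

Lai, Wang and Lian (2012) proposed bias-corrected generalized estimating equations (GEE) for (1.1). Their theorems state asymptotic normality and an oracle property for a twice differentiable link. They require bounded cluster sizes and covariance eigenvalues bounded away from zero and infinity. Li, Lai and Lian (2015) treated partially linear single-index models, Cai and Wang (2019) attained the information bound for bounded clusters, and Zhang et al. (2026) developed empirical likelihood inference. Chen et al. (2015) allowed dense data and derived limit laws for a local linear GEE estimator. We know of no result that determines for which cluster sizes the information bound can be attained.

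A finer question is how fast the bound can be approached. Härdle and Tsybakov (1993) and Xu et al. (2026) measured the cost of smoothing for particular single-index estimators with independent data. Second-order minimax results are known for partially linear models (Golubev and Härdle, 2000), and for shifts and periods in white noise (Dalalyan, Golubev and Tsybakov, 2006; Castillo, 2007).

We answer both questions for (1.1). Normalize the quadratic risk so that the information bound equals $d=p-1$. The minimax risk then exceeds $d$ by a quantity of order
$$r_n=\min\Big\{m^{6/(2s+1)}\,n^{-(2s-2)/(2s+1)},\ \ n^{-(2s-4)/(2s-1)}\Big\}.\tag{1.2}$$
For $s=2$, the case considered by Lai, Wang and Lian, $r_n=\min\{(m^3/n)^{2/5},1\}$. Bounded cluster sizes can therefore be replaced by $m=o(n^{1/3})$, and uniform efficiency is impossible beyond this range. For bounded $m$, the exponent in (1.2) is the one Dalalyan et al. found for shifts. For large $m$ it is the same exponent with $s-1$ in place of $s$, so dense sampling costs one derivative.

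Section 2 gives the estimator and the two risk bounds. Section 3 treats variable selection, and Section 4 verifies the conditions in two examples. The conditions and proofs are in the Appendix.

## 2 Bias-corrected GEE estimation and the minimax risk

Assume $\beta_1>0$ and remove this component by writing $\beta(t)=((1-|t|^2)^{1/2},t^T)^T$. Here $t$ lies in a closed ball $\Theta\subset\mathbb R^d$ about zero of radius less than one, and $\theta$ is its true value. Fix an integer $s\ge2$ and a closed ball $\mathcal G$ about zero in the Sobolev space $H^s[-1,1]$. The parameter set $\mathcal P\subset\Theta\times\mathcal G$ is fixed, has nonempty interior, and has positive distance from the boundary of $\Theta\times\mathcal G$.

Let $R_i$ be the working covariance and $W_i=R_i^{-1}$. We call $(m_i,X_i,R_i)$ the design, and drop $i$ for a generic cluster. Put $U_j(t)=X_j^T\beta(t)$ and $Z_j(t)=\nabla_tU_j(t)$; the argument is omitted when $t=\theta$. An *array* is a function of the design with one row per visit. Thus $f(U)$ has rows $f(U_j)^T$, and $e(U)Z$ has rows $e(U_j)Z_j^T$. Set
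$$\langle F,G\rangle=E(F^TWG),\qquad \|F\|^2=\operatorname{tr}\langle F,F\rangle .$$

Let $\phi_t[e]$ minimize $\|e(U(t))Z(t)-\phi(U(t))\|$ over all $\mathbb R^d$-valued functions $\phi$, and let $D_t[e]$ be the residual array. Define
$$D=D_\theta[g'],\qquad V=\langle D,D\rangle,\qquad \Omega=E(D^TW\Sigma WD).$$
When $R=\Sigma$, the matrix $V$ is the semiparametric information per cluster. The risk of an estimator $\check\theta$ is
$$\mathcal R_n(\check\theta;\theta,g)=n\,E\{(\check\theta-\theta)^TV(\check\theta-\theta)\}.$$

The estimator uses the constants
$$h=\max\{(nm^2)^{-1/(2s+1)},n^{-1/(2s-1)}\},\qquad K=\lceil h^{-2+1/(2s)}\rceil,\qquad \delta_n=n^{-s/(2s+1)}\log n .$$
Note that $r_n=1/(nh^3)$. Let $\mathcal S$ be the space of continuous piecewise polynomials of degree $s-1$ on $K$ equal subintervals of $[-1,1]$.

Split the clusters into three folds of size $N=\lfloor n/3\rfloor$. On a given fold, let $\langle\cdot,\cdot\rangle_N$ be the empirical version of $\langle\cdot,\cdot\rangle$. Let $P_t$ be the corresponding projection onto $\{\psi(U(t)):\psi\in\mathcal S\}$.

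1. On the first fold, minimize $\sum_i\{Y_{i1}-f(U_{i1}(t))\}^2$ over $(t,f)\in\Theta\times\mathcal G$, and call the $t$-component $\bar\theta$. Minimize $\sum_i|Y_i-f(U_i(t))|_*^2$ over the same set, and call the $f$-component $\bar g$. Here $|v|_*^2=v_1^2+m\sum_j(v_{j+1}-v_j)^2$. Put $\hat a=\bar g'(U(\bar\theta))Z(\bar\theta)$.

2. On the second fold, form the bias-corrected estimating function
$$\Psi(t)=\langle\hat G_t,Y\rangle_N,\qquad \hat G_t=(I-P_t)\hat a.\tag{2.1}$$
Let $\tilde\theta$ minimize $|\Psi(t)|$ over the points of $n^{-1}\mathbb Z^d\cap\Theta$ within distance $\delta_n$ of $\bar\theta$.

3. On the third fold, recompute (2.1). Let $\theta^+$ be the projection onto $\Theta$ of $\tilde\theta+\langle\hat G_{\tilde\theta},\hat G_{\tilde\theta}\rangle_N^{-1}\Psi(\tilde\theta)$, with a generalized inverse if necessary.

The estimator $\hat\theta$ is the average of $\theta^+$ over the three cyclic orders of the folds. Weighted spline projection is used for additive models by Cheng, Zhou and Huang (2014), and exchanging the roles of subsamples follows Schick (1986).

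**Theorem 1.** *Suppose C1–C5 in the Appendix hold and $r_n\to0$, that is, $s\ge3$ or $m=o(n^{1/3})$. Then the following hold uniformly on $\mathcal P$.*

*(i) We have*
$$\sqrt n(\hat\theta-\theta)=V^{-1}n^{-1/2}\sum_{i=1}^nD_i^TW_i\varepsilon_i+Q_n,\qquad E|Q_n|^4\le Cr_n^2 .$$
*If $\Omega\ge cI$, then $(V^{-1}\Omega V^{-1})^{-1/2}\sqrt n(\hat\theta-\theta)\to N(0,I_d)$ in distribution.*

*(ii) If $R_i=\Sigma_i$, then $\mathcal R_n(\hat\theta;\theta,g)\le d+Cr_n$.*

**Theorem 2.** *Suppose C1–C6 hold and $\varepsilon_i\sim N(0,R_i)$ given the design. Whether or not $r_n\to0$, there is $c>0$ such that for all large $n$,*
$$\inf_{\check\theta}\ \sup_{(\theta,g)\in\mathcal P}\mathcal R_n(\check\theta;\theta,g)\ge d+cr_n .$$
*The infimum is over all estimators with $|\check\theta|\le1$, including those that use the law of the design.*

**Remark 1.** Theorem 1 also holds with symmetric weights $\hat W$ estimated from the first fold. It suffices that $(1-x_n)W\le\hat W\le(1+x_n)W$, with $x_n=n^{-c}r_n^{1/2}$, outside an event of probability $O(n^{-k})$ for every $k$.

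**Remark 2.** Suppose C4 also holds for the first visits alone, as it does in both examples below. Theorem 1 with $m=1$ then gives an estimator $\theta^*$ with $E|\sqrt n(\theta^*-\theta)|^4\le C$. Hence the excess risk has order $r_n$ also when $s=2$ and $m\gtrsim n^{1/3}$.

In that range, no estimator can satisfy $\sqrt nV^{1/2}(\check\theta-\theta)\to N(0,I_d)$ uniformly on $\mathcal P$. To see this, replace $\check\theta$ by $\theta^*$ whenever the two differ by more than $M/\sqrt n$. The loss becomes uniformly integrable, and the limiting risk is at most $d+o(1)$ as $M\to\infty$. This contradicts Theorem 2.

**Remark 3.** More visits do not make estimation harder; they raise the benchmark $V$. Components of $g$ with frequency much above $1/h$ cannot be learned, yet components at this scale contribute an amount of order $r_n$ to $V$. Theorem 2 concerns uniform performance and does not exclude efficiency at a single fixed link. Unattainable information bounds in other models go back to Ritov and Bickel (1990). We do not determine the best constants in the two theorems, and $\hat\theta$ uses $s$.

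## 3 Variable selection and the oracle property

Suppose $\beta$ is supported on a set $\mathbf A_0\ni1$ of size $p_0\ge2$. The smooth-threshold equations of Ueki (2009) set a coefficient to zero when its initial estimate is small. We use the same rule and then refit. Take $\lambda_n=n^{-\gamma}$ with $0<\gamma<1/2$, and let
$$\hat{\mathbf A}=\{1\}\cup\{j:|\beta_j(\hat\theta)|>\lambda_n\}.$$
Repeat the procedure of Section 2 with the coefficients outside $\hat{\mathbf A}$ fixed at zero.

Let $\mathcal P_0$ consist of the points of $\mathcal P$ with support $\mathbf A_0$ and $\min_{j\in\mathbf A_0}|\beta_j|\ge2\lambda_n$. We compute the risk on the $p_0-1$ free coordinates, using the corresponding submatrix of $V$.

**Theorem 3.** *Under the assumptions of Theorem 1, uniformly on $\mathcal P_0$:*

*(i) $P(\hat{\mathbf A}\ne\mathbf A_0)=O(n^{-k})$ for every $k$.*

*(ii) The refitted estimator satisfies Theorem 1 for the model in which $\mathbf A_0$ is known. In particular, its risk is at most $p_0-1+Cr_n$ when $R_i=\Sigma_i$.*

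*Conversely, suppose the assumptions of Theorem 2 hold, with C6 for the retained coordinates, and $\mathcal P$ has an interior point with support $\mathbf A_0$. Then for large $n$, even an estimator that knows $\mathbf A_0$ has maximal risk at least $p_0-1+cr_n$ on $\mathcal P_0$.*

The oracle property of Fan and Li (2001) thus extends to the order of the excess risk.

## 4 Examples

In both examples, $X_1$ has a density bounded below on some small ball. Take $\mathcal P$ so that $|g'(x^T\beta)|\ge c$ on that ball. Then C5 holds, for the following reason. There is a unit vector $v\perp\beta(t)$ with $|v^T\beta(\theta)|\ge c|t-\theta|$. A short translation of fixed length along $v$ leaves $f(x^T\beta(t))$ unchanged, and changes $g(x^T\beta(\theta))$ by at least $c|t-\theta|$.

**Example 1 (dense visits).** Let $m\ge2$, $m/2<m_i\le m$ and $R_{jl}=\sigma^2\varrho^{|j-l|}$, where $\varrho=\alpha^{1/m}$ and $0<\alpha<1$. Then $1-\varrho\asymp1/m$ and
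$$\sigma^2v^TWv=v_1^2+(1-\varrho^2)^{-1}\sum_j(v_{j+1}-\varrho v_j)^2 .$$
The interior entries of $\sigma^2(1-\varrho^2)Wv$ are $(1-\varrho)^2v_j-\varrho(v_{j+1}-2v_j+v_{j-1})$. These formulas give C2 for Gaussian errors with $\Sigma\le CR$.

Let $X_j=A+(j/m)A'$, where $A,A',m_i$ are independent and $A,A'$ are uniform on the same centred ellipsoid of radius at most $1/2$. The index paths are monotone. Given its increment, $U_j$ has a bounded unimodal density. So C1 and C3 hold.

By elliptical symmetry, $E\{Z_j(t)\mid U(t),m_i\}=c_tU_j(t)$ with $c_t$ smooth in $t$. Hence $\phi_t[e](u)=c_tue(u)$, which gives C4. Condition C6 holds because $A$ retains positive variance given $\beta^TA$.

**Example 2 (bounded clusters without symmetry).** Fix $m$ and let $R_i$ depend only on $m_i$. Given $m_i$, let the covariates have a positive $C^\infty$ joint density on the product of closed unit balls. The index densities are comparable to $(1-u^2)^{(p-1)/2}$. With sub-Gaussian errors, only C4 needs checking.

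Put $J_t=\partial\beta/\partial t$. The normal equation for $\phi=\phi_t[e]$ has the form
$$\phi(u)=e(u)\nu_t(u)+\int\kappa_t(u,x)\{e(x^T\beta(t))J_t^Tx-\phi(x^T\beta(t))\}\,dx .$$
The functions $\nu_t,\kappa_t$ are ratios of averages of smooth functions over the slice of the ball at height $u$. Such averages are smooth and even in the radius $(1-u^2)^{1/2}$, so they are smooth in $(t,u)$.

Projection is a contraction, so the term in braces has $L^2$ norm at most $C\|e\|_\infty$. This gives the first part of C4. Moreover, $\phi_t[e]$ solves the equation at $t'$ up to an $L^2$ error of $C|t-t'|\|e\|_{H^1}$. Testing against $\phi_t[e]-\phi_{t'}[e]$ gives the second part.

## Appendix

Constants $c,C>0$ do not depend on $n$, $m$, $t\in\Theta$ or $(\theta,g)\in\mathcal P$. Write $\Delta v_j=v_{j+1}-v_j$, let $|v|_1$ be the $\ell^1$ norm, and set
$$|v|_{**}=|v_1|+m\max_j|\Delta v_j|+m\sum_j|\Delta^2v_j| .$$
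Note that $\max_j|v_j|\le2|v|_*$. Norms of matrices are summed over columns.

Call a density *regular* if it is within constant factors of a mixture of uniform densities on intervals of length at least $c$. A bounded unimodal density $q$ on $[-1,1]$ is regular, as one sees by decomposing $q\wedge\frac14$ into its level sets.

- **C1.** The clusters are i.i.d. and $m\le n^C$. The law of the design may depend on $n$, but not on $(\theta,g)$. We have $|X_j|\le1$, and each coordinate sequence of $X$ has $|\cdot|_{**}\le C$. Each sequence $U(t)$ has at most $C$ monotone runs.
- **C2.** For all $v$, $c|v|_*^2\le v^TWv\le C|v|_*^2$ and $|Wv|_1\le C|v|_{**}$. Also $E\{\exp(v^TW\varepsilon)\mid\text{design}\}\le\exp(Cv^TWv)$.
- **C3.** $U_1(t)$ has a regular density. So does $U_j(t)$, given $m_i>j$ and $\Delta U_j(t)$. If $m$ is bounded, it suffices instead that each $U_j(t)$ has a regular density given $m_i\ge j$.
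- **C4.** There is a version of $\phi_t[e]$, linear in $e$ and measurable in $t$, with $\|\phi_t[e]\|_{H^k}\le C\|e\|_{H^k}$ for $k=s-1,s$. Also $\|(\phi_t[e]-\phi_{t'}[e])(U(t'))\|\le C|t-t'|\|e\|_{H^{s-1}}$.
- **C5.** $E\{f(U_1(t))-g(U_1(\theta))\}^2\ge c|t-\theta|^2$ for all $(t,f)\in\Theta\times\mathcal G$.
- **C6.** With $w_j=\operatorname{tr}\operatorname{Var}(Z_j\mid U_j,U_{j+1},m_i)$, we have $mE\sum_{j<m_i}(\Delta U_j)^2w_j\ge c$. This is not needed if $m$ is bounded.

**Remark.** For bounded $m$, the matrix inequalities in C2 reduce to the usual eigenvalue bounds. Unlike Lai, Wang and Lian, we allow the index density to vanish and assume no $\sqrt n$-consistent initial estimator. In other respects we assume more: identically distributed clusters, sub-Gaussian errors, and smoother centring functions. When $m$ grows, C2 excludes independent measurement noise of fixed variance.

An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$, uniformly on $\mathcal P$. Write $\xi\prec x$ if $\{|\xi|\le n^\epsilon x\}$ is overwhelming for every $\epsilon>0$. Write $\xi=o_*(x)$ if $\xi\prec n^{-c}x$ for some $c>0$. If $x\ge n^{-C}$ and all moments of $\xi$ are polynomially bounded, then $\xi=o_*(x)$ implies that every $L^k$ norm of $\xi$ is $o(x)$.

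Put $\rho=r_n^{1/2}$ and $b(x)=x^s(m\wedge x^{-1})$, so that
$$b(h)=(nh)^{-1/2}=\rho h .$$
Let $\mu=m$ if $s=2$, and $\mu=1$ otherwise. If $r_n\to0$, then for large $n$,
$$\mu\le1/h,\qquad \sqrt n\,b(1/K)\le\rho,\qquad n^{-1/2}+\mu\delta_n+Kb(1/K)+\sqrt{\mu K/n}=o_*(\rho).\tag{A.1}$$
This follows by substitution in two cases.

- If $m\le1/h$, then $\sqrt n=h^{-s-1/2}/m$, $\rho=mh^{s-1}$ and $b(1/K)=mK^{-s}$.
- Otherwise $s\ge3$, $\sqrt n=h^{1/2-s}$, $\rho=h^{s-2}$ and $b(1/K)\le K^{1-s}$.

For an array $F$, let $[F]=\|F\|+n^{-1/2}\sup|F|_*$, where the supremum is over designs. For fixed arrays, Bernstein's inequality gives
$$\|F\|_N\prec[F],\qquad \langle G,F\rangle_N-\langle G,F\rangle\prec n^{-1/2}[F]\sup|G|_* .\tag{A.2}$$

**Lemma 1.** *(a) At every $t$,*
$$|f(U)|_*\le C\min(m\|f\|_\infty,\|f\|_{H^1}),\qquad |f(U)|_{**}\le C\|f\|_{H^2},\qquad \|f(U)\|\le Cm\|f\|_2 .$$
*Entrywise multiplication by a coordinate of $X$ increases the left sides by at most a constant factor.*

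*(b) $\|f'(U)\|\le Ch^{-1}\|f(U)\|+C\rho\|f\|_{H^s}$.*

*(c) Let $\|f\|_{H^k}\le C$ with $1\le k\le s$. Then some $f_K\in\mathcal S$ satisfies $[(f-f_K)(U(t))]\le CK^{s-k}b(1/K)$. Let $F$ be $f(U(t))$ minus its Taylor polynomial of degree $k-1$ in $t$ at $\theta$, and let $\delta=|t-\theta|\vee n^{-1}$. Then $[F]\le Cm\delta^k$. If $\|f\|_{H^{k+1}}\le C$, then $[F]\le C\delta^k$.*

*(d) $cI\le V\le CI$ and $E\operatorname{tr}\operatorname{Var}(Z_1\mid U_1)\ge c$.*

*Proof.* (a) Let $I_j$ be the interval between $U_j$ and $U_{j+1}$. By C1, $|I_j|\le C/m$, and almost every point lies in at most $C$ of these intervals. By Cauchy–Schwarz, $m\sum_j\{\Delta f(U)_j\}^2\le C\|f'\|_2^2$.

Next, $m\Delta f(U)_j$ equals $m\Delta U_j$ times the mean of $f'$ over $I_j$. These means have total variation at most $C\|f''\|_1$, which gives the second bound. The bounds containing $m$ follow term by term, since the densities in C3 are bounded. The last claim follows from the product rule for differences.

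(b) For $|I|\ge h$ and $k\ge1$, the Sobolev interpolation inequality reads
$$\int_IF'^2\le Ch^{-2}\int_IF^2+Ch^{2k-2}\int_I(F^{(k)})^2 .$$
Apply it to $F=f$ with $k=s$. Apply it also to $F(u)=m\{f(u+y)-f(u)\}$, $|y|\le C/m$, with the better of $k=s$ and $k=s-1$. For this $F$, we have $\|F^{(s)}\|_2\le Cm\|f\|_{H^s}$ and $\|F^{(s-1)}\|_2\le C\|f\|_{H^s}$. Integrating over the mixtures in C3 and averaging over $j$ proves (b). For bounded $m$, the first application at each visit suffices.

(c) The Lagrange interpolant has errors of orders $K^{-k}$, $K^{1/2-k}$ and $K^{1-k}$ in $L^2$, $L^\infty$ and $H^1$. The first claim follows from (a) and $K\le n$.

For $F$, apply (a) to the integral form of the remainder. This gives $\|F\|\le Cm\delta^k$, and $\sup|F|_*\le C\delta^k$ in the smoother case. Since $f^{(k-1)}$ is $\frac12$-Hölder, we also have $\sup|F|_*\le Cm\delta^{k-1/2}$.

(d) In C5 take $t=\theta+xv$ and $f=g-x\psi$ with $\psi$ smooth, and let $x\to0$. This gives $E\{g'(U_1)Z_1^Tv-\psi(U_1)\}^2\ge c|v|^2$. By density it holds for all square-integrable $\psi$, which proves both lower bounds. The upper bound follows from (a). ∎

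Write $a=g'(U)Z$ and $\hat D=D_\theta[\bar g']$. Population inner products of estimated arrays are taken with the first fold held fixed.

**Lemma 2.** *Let $r_n\to0$. On an overwhelming event $\mathcal E$ determined by the first fold,*
$$|\bar\theta-\theta|\le Cn^{-s/(2s+1)},\qquad \|\hat a-a\|+\|\hat D-D\|\le C\rho .$$

*Proof.* The arrays $F=f(U(t))-g(U)$, $(t,f)\in\Theta\times\mathcal G$, are bounded and Lipschitz in $t$ for the metric $\sup|\cdot|_*$. The entropy of $\mathcal G$ at radius $x$ is $O(x^{-1/s})$ in $L^\infty$ and $O(x^{-1/(s-1)})$ in $H^1$ (Birman and Solomjak, 1967). By Lemma 1(a), the arrays have entropy at most $Ch^{-1}\max\{1,b(h)/x\}$. Their entropy integral up to $y\ge b(h)$ is therefore at most $Cyh^{-1/2}$.

We use the standard peeling argument (van de Geer, 2000). In this paragraph, inner products are those of the equivalent norm $|\cdot|_*$. The least squares solution satisfies $\|F\|_N^2\le2\langle F,\varepsilon\rangle_N$. By C2 and Dudley's tail bound, for $y\ge Cb(h)$,
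$$P\Big\{\sup_{\|F\|_N\le2y}\langle F,\varepsilon\rangle_N\ge y^2/2\Big\}\le2e^{-cNy^2}.$$
Summing over dyadic $y$ gives $\|F\|_N\le Cb(h)$ with probability at least $1-Ce^{-c/h}$. Bernstein's inequality on a $b(h)$-net gives $\|F\|\le C\|F\|_N+Cb(h)$ for all $F$, with a probability of the same form.

By C5, the $t$-component of the solution is within $Cb(h)$ of $\theta$. Hence $\|(\bar g-g)(U)\|\le Cb(h)$, and Lemma 1(b) gives $\|(\bar g'-g')(U)\|\le C\rho$. The same argument for the first visits, with $m=1$, bounds $\bar\theta-\theta$. Finally, $\|\hat a-\bar g'(U)Z\|\le C\mu\delta_n\le C\rho$ by Lemma 1(c) and (A.1). ∎

The next lemma needs no lower bound on the spline Gram matrix. It combines clipping with the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 3.** *Let $G$ be a fixed one-column array with $|G|_*\le C$ and $|WG|_1\le C\mu$, where $1\le\mu\le n$. If $\langle G,f(U(t))\rangle=0$ for every bounded $f$, then $\|P_tG\|_N^2\prec\mu K/n$.*

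*Proof.* Identify $\psi\in\mathcal S$ with the vector $\psi(U(t))$. Let $\bar\psi$ be this vector clipped entrywise to $[-M,M]$. Put $y=G^TW\bar\psi$ and $\kappa=c/\mu$. For a large constant $M$ and small $c$,
$$2G^TW\psi-\psi^TW\psi\le2y-2\kappa y^2 .$$
If no entry is clipped, this is Cauchy–Schwarz. Otherwise $|\psi|_*\ge M/2$. Clipping decreases $|\cdot|_*$, so $|y|+|G^TW\psi|\le C|\psi|_*$, and the term $\psi^TW\psi$ dominates the others.

By assumption, $Ey=0$ and $|y|\le C\mu$. Put $F=2y-\kappa y^2$, so that $|F|\le C|y|$. Then
$$N\|P_tG\|_N^2=\sup_\psi\sum_i(2G_i^TW_i\psi_i-\psi_i^TW_i\psi_i)\le\sup_\psi\sum_i\{F_i-EF-\kappa(y_i^2+Ey^2)\}.$$
Introduce an independent copy of the fold, marked by primes, and independent random signs $\varsigma_i$. By Jensen's inequality and symmetry,
$$Ee^{xN\|P_tG\|_N^2}\le E\sup_\psi\exp\Big[x\sum_i\{\varsigma_i(F_i-F_i')-\kappa(y_i^2+y_i'^2)\}\Big].$$
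Take $x=c'\kappa$ with $c'$ small. For each fixed $\psi$, the expectation over the signs is then at most one.

The clipped splines have pseudo-dimension at most $sK$. On the at most $2Nm$ index values, they therefore have an $n^{-2}$-net of size $n^{CK}$ in the maximum norm (Anthony and Bartlett, 1999, Theorem 12.2). Passing to the net changes the exponent by $O(1)$. The expectation is thus at most $n^{CK}$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Dropping at most two clusters does not affect the conclusions, so let $n=3N$. Fix one order of the folds. Until Step 4 we condition on the first fold and work on $\mathcal E$.

*Step 1: the estimating function.* Fix $t$ with $|t-\theta|\le2\delta_n$. By Lemma 1(c), (A.1) and (A.2), in the norm $\|\cdot\|_N$,
$$\hat G_t=D_t[\bar g']-P_tD_t[\bar g']+(I-P_t)\phi_t[\bar g'](U(t))+o_*(\rho).$$
The third term is $\prec Kb(1/K)$ by C4 and Lemma 1(c).

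Lemma 3 applies to each column $G$ of $D_t[\bar g']$. For $s=2$, duality gives $|WG|_1\le Cm|G|_*\le Cm$. For $s\ge3$, C2 and Lemma 1(a) give $|WG|_1\le C|G|_{**}\le C$. Moreover, $[D_t[\bar g']-\hat D]\le C(\mu\delta_n+n^{-1/2})$ by C4 and Lemma 1(c). Hence
$$\|\hat G_t-D_t[\bar g']\|_N+\|\hat G_t-\hat D\|_N=o_*(\rho).\tag{A.3}$$

Let $f$ be fixed with $\|f\|_{H^k}\le C$, and put $F=(f-f_K)(U(t))$. Then
$$\langle\hat G_t,f(U(t))\rangle_N=\langle\hat G_t-D_t[\bar g'],F\rangle_N+\langle D_t[\bar g'],F\rangle_N .$$
The last term has mean zero. By (A.2) and (A.3), the sum is $o_*(\rho)K^{s-k}b(1/K)$. So (A.1) gives
$$\langle\hat G_t,f(U(t))\rangle_N=\begin{cases}n^{-1/2}o_*(\rho^2),&k=s,\\ o_*(\rho^2),&k=s-1.\end{cases}\tag{A.4}$$

Let $E_t=g(U(t))-g(U)-a(t-\theta)$, so that $[E_t]\le C\mu(|t-\theta|\vee n^{-1})^2$. Taking $f=g$ in (A.4) yields
$$\Psi(t)=\langle\hat G_t,\varepsilon\rangle_N-\langle\hat G_t,a\rangle_N(t-\theta)-\langle\hat G_t,E_t\rangle_N+n^{-1/2}o_*(\rho^2).\tag{A.5}$$

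*Step 2: the second fold.* Put $\Lambda_0=\langle\hat D,a\rangle$ and $\Gamma_0=\langle\hat D,\hat D\rangle$. Both equal $V+O(\rho)$. On the third fold define
$$\ell=V^{-1}\sqrt N\langle D,\varepsilon\rangle_N,\qquad \zeta=\Lambda_0^{-1}\sqrt N\langle\hat D,\varepsilon\rangle_N .$$
Let $\ell',\zeta'$ be their analogues on the second fold. By C2 and Lemma 2, $\zeta-\ell$ is sub-Gaussian with scale $C\rho$.

Given the designs, $\sqrt N\langle\hat G_t-\hat D,\varepsilon\rangle_N$ is sub-Gaussian with scale $C\|\hat G_t-\hat D\|_N$. With $T_t=\sqrt N(t-\theta)$, equation (A.5) on the second fold therefore becomes
$$\sqrt N\Psi(t)=\Lambda_0(\zeta'-T_t)+o_*(\rho)(1+|T_t|).$$
By a union bound, this holds at all grid points simultaneously. Since $\zeta'\prec1$, with overwhelming probability some grid point has $T_t=\zeta'+O(n^{-1/2})$. The minimizer thus satisfies
$$\tilde T:=\sqrt N(\tilde\theta-\theta)=\zeta'+o_*(\rho).\tag{A.6}$$

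*Step 3: the third fold.* This fold is independent of $\tilde\theta$, so Step 1 applies at $t=\tilde\theta$. Write
$$\hat G=\hat G_{\tilde\theta},\qquad \Gamma=\langle\hat G,\hat G\rangle_N=\langle\hat G,\hat a\rangle_N,\qquad \Lambda=\langle\hat G,a\rangle_N,\qquad S=\Lambda^{-1}\sqrt N\langle\hat G,\varepsilon\rangle_N .$$
By (A.2) and (A.3), $\Gamma-\Gamma_0$, $\Lambda-\Lambda_0$ and $S-\zeta$ are $o_*(\rho)$. Since $[\hat a-a]\le C\rho$, we also have
$$I-\Gamma^{-1}\Lambda=\Gamma^{-1}\langle\hat G,\hat a-a\rangle_N=\alpha_0+o_*(\rho^2),\qquad \alpha_0:=\Gamma_0^{-1}\langle\hat D,\hat a-a\rangle=O(\rho).$$

Let $\phi=\phi_\theta[g']$. We claim that there are a nonrandom quadratic map $\mathcal Q$ and a nonrandom linear map $\mathcal L$, with bounded coefficients, such that
$$\sqrt N\Gamma^{-1}\langle\hat G,E_{\tilde\theta}\rangle_N=\frac{\mathcal Q(\ell')}{\sqrt N}+o_*(\rho^2),\qquad \Lambda^{-1}\langle\hat G,\phi(U)\rangle_N=\frac{\mathcal L(\ell')}{\sqrt N}+o_*(\rho^2).\tag{A.7}$$
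By (A.4), we may replace $\phi(U)$ by $\phi(U)-\phi(U(\tilde\theta))$. Both left sides are then $\prec\mu n^{-1/2}$.

Suppose $s=2$, or $s=3$ and $m>1/h$. Then $\mu n^{-1/2}\le n^{-1/10}\rho^2$, and we take $\mathcal Q=\mathcal L=0$.

In the remaining cases, expand $g(U(t))$ to degree two and $\phi(U(t))$ to degree one. By Lemma 1(c), the remainders contribute $\prec1/(nh)=\rho^2h^2$. In the leading terms, replace $\hat G,\Gamma,\Lambda,\tilde T$ by $D,V,V,\ell'$, and replace empirical inner products by population ones. The error is $\prec n^{-1/2}\rho=o_*(\rho^2)$. This proves (A.7).

With overwhelming probability, the projection onto $\Theta$ is inactive. Combining (A.5)–(A.7) gives
$$T:=\sqrt N(\theta^+-\theta)=S+\alpha_0(\zeta'-\zeta)-N^{-1/2}\mathcal Q(\ell')+o_*(\rho^2).\tag{A.8}$$

*Step 4: moments.* Let $\mathcal F$ be generated by the first two folds and the designs of the third. Outside $\mathcal E$, set $\alpha_0=0$ and $\zeta=\zeta'=0$. Outside the overwhelming $\mathcal F$-measurable event $\mathcal E\cap\{\|\Lambda^{-1}\|\le C\}$, set $S=\ell$. All terms in (A.8) now have polynomially bounded moments.

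It follows that $T-\ell$ has $L^4$ norm $O(\rho)$. Averaging over the three orders gives
$$\sqrt n(\hat\theta-\theta)=L_n+Q_n,\qquad L_n=V^{-1}n^{-1/2}\sum_iD_i^TW_i\varepsilon_i,\qquad E|Q_n|^4\le C\rho^4 .$$
The summands of $L_n$ have bounded moments, so Lyapunov's theorem completes (i).

Now let $\Sigma=R$. Then $E(L_n^TVL_n)=d$, so it suffices to show that $E\{(T-\ell)^TVL_n\}=o(\rho^2)$. We treat the terms of (A.8) in turn.

Exchanging the second and third folds leaves $L_n$ unchanged and reverses the sign of $\alpha_0(\zeta'-\zeta)$. This term therefore contributes zero.

The term $N^{-1/2}\mathcal Q(\ell')$ is independent of the other two folds, and the third moments of $\ell'$ are $O(N^{-1/2})$. It contributes $O(1/n)=o(\rho^2)$.

Finally, $E(S-\ell\mid\mathcal F)=0$, so only the correlation of $S-\ell$ with $\ell$ remains. Where $S$ was not redefined, $\Sigma W=I$ and $D=a-\phi(U)$ give
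$$E(S^TV\ell\mid\mathcal F)=\operatorname{tr}(\Lambda^{-1}\langle\hat G,D\rangle_N)=d-\operatorname{tr}(\Lambda^{-1}\langle\hat G,\phi(U)\rangle_N).\tag{A.9}$$
By (A.7) and $E\ell'=0$, we obtain $E(S^TV\ell)=d+o(\rho^2)$. Since $E(\ell^TV\ell)=d$, this proves (ii).

For Remark 1, add the event stated there to $\mathcal E$. Replacing $W$ by $\hat W$ changes $\langle F,G\rangle_N$ by at most $x_n\|F\|_N\|G\|_N$. It changes $P_tG$ by at most $Cx_n\|G\|_N$, and $\sqrt N\langle G,\varepsilon\rangle_N$ by a sub-Gaussian variable of that scale. Since $x_n=o_*(\rho)$, (A.3)–(A.8) remain valid. Identity (A.9) remains exact because $\hat W\Sigma W=\hat W$. ∎

*Proof of Theorem 2.* Following Dalalyan et al. (2006), we integrate out a Gaussian part of the link before applying a van Trees inequality. We use parameter-dependent directions, as in Gill and Levit (1995).

*Step 1: the prior.* Choose an interior point $(\theta_0,g_0)$ of $\mathcal P$ with $g_0\in C^\infty$. For a small constant $\eta>0$, put
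$$K_0=\lceil h^{-1+1/(2s)}\rceil,\qquad \tau=K_0^{-3/2},\qquad \sigma^2=\eta h^{2s+1}.$$
Let $\Phi_1,\Phi_2,\dots$ be the trigonometric basis on $[-\pi,\pi]$. Give $(\theta-\theta_0)/\tau$ the density proportional to $\exp\{-1/(1-|x|^2)\}$ on the unit ball. Set $g=g_z+f_\xi$, where
$$g_z=g_0+\tau\sum_{k\le K_0}k^{-s}z_k\Phi_k,\qquad f_\xi(u)=\sigma\sum_{1/h\le k\le2/h}(\xi_k\cos ku+\xi_k'\sin ku).$$
All coefficients are independent standard normal variables, independent of $\theta$.

Since $\tau^2K_0^3=1$, all moments of $\|g_z\|_{H^{s+1}}$ are bounded. With overwhelming probability, $\|g_z-g_0\|_{H^s}\le C/K_0$ and $\|f_\xi\|_{H^s}^2\le C\eta$. For small $\eta$, both $(\theta,g_z)$ and $(\theta,g)$ then lie in $\mathcal P$.

*Step 2: the rough part raises $V$.* Let $V_z$ be the matrix $V$ at $(\theta,g_z)$, and put
$$\bar V=E_\xi V=V_z+V_+,\qquad V_+=E_\xi\langle D_\theta[f_\xi'],D_\theta[f_\xi']\rangle .$$
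Write $e_k(u)=\cos ku+\mathrm i\sin ku$. Then $\operatorname{tr}V_+=\sigma^2\sum_kk^2\|D_\theta[e_k]\|^2$.

The first row of $D_\theta[e_k]$ and Lemma 1(d) give $\|D_\theta[e_k]\|^2\ge c$. The $j$th increment of $D_\theta[e_k]$ equals $\Delta e_k(U)_jZ_j$, plus a function of $(U_j,U_{j+1})$, plus $O(1/m)$. Hence also
$$\|D_\theta[e_k]\|^2\ge cmE\sum_j|\Delta e_k(U)_j|^2w_j-C .$$
Since $|\Delta U_j|\le\min(2,C/m)$, the average over $k$ of $|\Delta e_k(U)_j|^2=4\sin^2(k\Delta U_j/2)$ is at least
$$c\min\{1,(\Delta U_j/h)^2\}\ge c(\Delta U_j)^2(m\wedge h^{-1})^2 .$$
By C6, the two lower bounds together show that the average of $\|D_\theta[e_k]\|^2$ is at least $c(m\wedge h^{-1})^2$. For bounded $m$, the first bound is enough. Thus
$$\operatorname{tr}V_+\ge c\eta\rho^2 .\tag{A.10}$$

By Lemma 1(a), the linear map $\xi\mapsto D_\theta[f_\xi']$ has norm at most $C\rho h^{1/2}$. Its domain has dimension $O(1/h)$. Therefore $V=\bar V+V_1+V_2$, where $V_1$ is linear in $\xi$ and $V_2$ is a centred quadratic form. Their $L^k$ norms are $O(\rho h^{1/2})$ and $O(\rho^2h^{1/2})$ for every $k$.

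*Step 3: the score.* For $v\in\mathbb R^d$, let a dot denote differentiation along the vector field
$$\dot\theta=v,\qquad \dot z_k=-\tau^{-1}k^s\{v^T\phi_\theta[g_z']\}_k .$$
The braces denote Fourier coefficients, taken after a fixed bounded linear extension to periodic $H^s$ functions.

Let $q$ be the density of the responses given the designs and $(\theta,z)$, with $\xi$ integrated out. Let $\varpi$ be the prior density of $(\theta,z)$. Define $S\in\mathbb R^d$ by
$$\sqrt n\,v^TS=\dot q/q+\operatorname{div}\{\varpi\cdot(\dot\theta,\dot z)\}/\varpi .$$
For $T=\sqrt n(\check\theta-\theta)$, integration by parts gives
$$E(T^TS)=d.\tag{A.11}$$

Take $|v|=1$. For fixed $\theta$, the field $\dot z=x+\Xi z$ is affine in $z$. By C4, $|x|^2+\|\Xi\|_F^2=E|\dot z|^2\le C\tau^{-2}$. The divergence term is the prior score of $\theta$ plus $\operatorname{tr}\Xi-z^T(x+\Xi z)$. Its second moment is therefore $O(\tau^{-2})=o(h^{-3})=o(n\rho^2)$.

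Multiply the responses of cluster $i$ by $W_i^{1/2}$. Then $q$ is Gaussian with covariance $I+BB^T$, where the block $B_i$ is defined by $B_i\xi=W_i^{1/2}f_\xi(U_i)$.

The derivative of the mean $g_z(U)$ along the field is $D_\theta[g_z']v+\psi(U)$. Here $\psi$ is the Fourier tail of $v^T\phi_\theta[g_z']$ beyond $K_0$. The two terms are orthogonal, and
$$E\|\psi(U)\|^2\le Cb(1/K_0)^2\le C\rho^2h .$$
Since $I+BB^T\ge I$, the Gaussian information formula gives
$$E\{(\dot q/q)^2\mid\theta,z\}\le nv^TV_zv+n\|\psi(U)\|^2+2E\|\dot BB^T\|_F^2 .$$
The last term bounds the variance of the quadratic part of the score.

By Lemma 1(a),
$$\|\dot B_i\|_F^2\le C\eta\rho^2,\qquad \|B_i\|_F^2\le C\eta,\qquad \|E B_i^TB_i\|_{\rm op}\le C\sigma^2(m\wedge h^{-1})^2=C\eta/n .$$
Sum $E\|\dot B_iB_{i'}^T\|_F^2$ separately over $i=i'$ and over the independent pairs $i\ne i'$. This gives $E\|\dot BB^T\|_F^2\le C\eta^2n\rho^2$. Since $\dot q/q$ is conditionally centred,
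$$E(SS^T\mid\theta,z)\le V_z+(C\eta^2\rho^2+\omega)I,\tag{A.12}$$
where $\omega=\omega(\theta,z)\ge0$ has mean $o(\rho^2)$.

*Step 4: conclusion.* Let $\mathcal E_0=\{(\theta,g_z)\in\mathcal P\}$. Let $\mathcal E_1\subset\mathcal E_0$ be the event on which also $(\theta,g)\in\mathcal P$ and $|V_1|^2+|V_2|\le\rho^2h^{1/4}$. Both events are overwhelming, and $S$ and $T$ have polynomially bounded moments. On $\mathcal E_1$,
$$T^TVT\ge2T^TS-S^TV^{-1}S,\qquad V^{-1}=\bar V^{-1}-\bar V^{-1}V_1\bar V^{-1}+O(\rho^2h^{1/4}).$$

Write $S=S_1+S_2$, where $S_1$ is the part linear in the centred responses. The map $(\xi,\varepsilon)\mapsto(-\xi,-\varepsilon)$ preserves the joint law. It reverses the signs of $S_1$ and $V_1$, and fixes $S_2$. By Step 3, $S_2$ has $L^2$ norm $O(\rho)$. The variable $S_1$ is conditionally Gaussian with variance at most $C\|g_z\|_{H^{s+1}}^2$, so its $L^4$ norm is bounded. Hence
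$$E(1_{\mathcal E_0}S^T\bar V^{-1}V_1\bar V^{-1}S)=2E(1_{\mathcal E_0}S_1^T\bar V^{-1}V_1\bar V^{-1}S_2)=O(\rho^2h^{1/2}).$$

On $\mathcal E_0$ we have $cI\le\bar V\le CI$ and $\operatorname{tr}(\bar V^{-1}V_z)=d-\operatorname{tr}(\bar V^{-1}V_+)$. By (A.10)–(A.12),
$$\sup_{\mathcal P}\mathcal R_n\ge E(1_{\mathcal E_1}T^TVT)\ge2d-E(1_{\mathcal E_0}S^T\bar V^{-1}S)-o(\rho^2)\ge d+\{c\eta-C\eta^2-o(1)\}\rho^2 .$$
The constants do not depend on $\eta$, and the error terms are uniform in $\check\theta$. A small fixed $\eta$ proves the theorem. ∎

*Proof of Theorem 3.* By (A.8), $\hat\theta-\theta\prec n^{-1/2}$, which proves (i).

Restricting $\theta$ to a coordinate subspace deletes columns of $Z$, $\phi$ and $D$. So C1–C5 hold in the restricted model, and Theorem 1 applies to the estimator that knows $\mathbf A_0$. The refitted estimator equals it on an overwhelming event, and both are bounded. This proves (ii).

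For the converse, apply Theorem 2 to the restricted model on a small neighbourhood of the interior point. That neighbourhood lies in $\mathcal P_0$ for large $n$. ∎
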